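# A SORTED SCAN AND AN ARITHMETIC PROGRESSION PROVE THE RESOURCE-MEMORY LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A computation with deferred costs may have to summarize its history before learning its objective. Anonymous (2027) showed that, at fixed regret, horizon $R$ and reward rank $d$, the summary needs $\Theta(d\log(1+R/d))$ bits in the worst case, and that liability precision $P$ caps this order at $P$. We give a short, self-contained proof of both laws at full strength. For the upper bounds, scanning the rebates in increasing order shows that a plan lost to rounding can be repaired in many ways. One code covers every rank and every legal price tape. For the lower bounds, an arithmetic progression inside the original history family replaces three separate constructions. The same argument also determines the order as regret tends to zero, which the original paper left open.

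## 1 INTRODUCTION

A token that exits a language model early may leave work for which a deeper token later pays. Histories with equal spending can therefore afford different futures. Anonymous (2027), called *the source* below, asks how many bits about the history must be kept when the reward is announced afterwards. Its main theorem gives the order in terms of horizon and reward rank. A second theorem adds numerical precision.

The source's hard histories are indexed by binary words with a fixed number of ones, so that public counters cannot tell them apart. This constraint causes much of the work in the lower bound. Consider, however, the words

$$0011,\qquad 0110,\qquad 1001,\qquad 1100.$$

Each is an arbitrary word followed by its complement, so all have the same weight. Their values $3,6,9,12$ are also equally spaced. Because the upper half is unconstrained, the same histories serve every reward rank. Because the spacing is equal, they also serve the precision law.

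The upper bound rounds the hidden capacity down to a public threshold. If an optimal plan overshoots that threshold, we look at the positions whose rebate alone covers the overshoot. There must be many of them, since otherwise adding the smaller rebates in order would reach a better threshold. One of them can then be dropped cheaply.

## 2 RELATED WORK

The closest work is the source, which contains the only earlier proof known to us. Table 1 compares the steps needed for the two laws. It leaves out the source's work on efficient encoders.

Table 1: The two proofs. Parentheses locate arguments in the source's appendices.

| Step | Source | This paper |
|---|---|---|
| Future costs | A knapsack per suffix partition; anchors and zero rebates set aside (B.1, Q.1) | One set function |
| Code | Largest rebates plus a plan-dependent tail allowance; a second code at large rank (Q.1, W.6) | One sorted scan at all ranks |
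| Hard histories | Rank-dependent padding, a rank-one list and a paired-price family (W.4, W.5, Y.3) | One progression |
| Hard tasks | Two rewards, each analyzed on two tapes (W.4, W.5, Y.4) | One reward, analyzed once |
| Counting | Separate estimates by rank range and by theorem | One estimate per direction |

Several ingredients come from the source: the history words, the dyadic and radix prices, and the conflict between an early and a late reward. Our reward weights are those of its rank-one task. Indexing plans by their last activation appears in its Appendix W.3, and grouping targets appears in its Appendix X.2.

The MPH hierarchy is due to Feige et al. (2015), and the averaging in (5) is the deletion inequality of Ezra et al. (2019). Bienstock (2008) and Pritchard (2011) repair knapsack solutions by deleting one of many large items. Our entropy step reproves the one-way lower bound for greater-than (Miltersen et al., 1998) by a standard encoding argument; Feldman and Xiao (2014) treat general search trees. Balancing a word with its complement is folklore. What is new here is the overshoot argument and the use of balanced words to merge the lower bounds. No cited result is assumed in the proofs.

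## 3 MODEL AND INFORMATION CONTRACT

We use the source's model with three depths and zero budget slack. Legal prices satisfy $\ell_i\ge Q_i\ge0$ and $\ell_i+c_i\ge0$. A word $z$ over $\{1,2,3\}$, with suffix maxima $m_i=\max_{j\ge i}z_j$, costs

$$C(z)=\sum_i\big[\ell_im_i+c_i-Q_i\mathbf 1\{z_i<m_i\}\big].\tag{1}$$

A history $p$ is followed by a continuation $w$ on positions $[R]=\{1,\dots,R\}$. The continuation is *feasible* if $C(pw)\le B$. The *liability* $g_3$ is the total charge on the positions of $p$ when $w$ contains a three. We write $Q(S)=\sum_{i\in S}Q_i$. Logarithms are binary, and $h_2$ is binary entropy.

**Handoff contract.** The prices, the budget $B$ and a finite family of histories are public. These histories share their spending $C(p)$ and suffix maxima, and each has a feasible continuation. An encoder sees the history and sends $b$ bits. An actor then receives the reward and chooses $w$ one position at a time. Before each choice it sees the exact spending and the *guard*, the set of next depths that admit a feasible completion.

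Both parties may use private and shared coins independent of the history, and computation is unrestricted. Spending must almost surely stay within $B$. For every history and every admitted reward, the expected reward must be within $\rho$ of the best feasible one.

## 4 THE MATCHING LAWS

**Reward rank.** A continuation earns $f(S)$, where $S=\{i:w_i=3\}$ is its *activation set*. A normalized MPH-$d$ reward has $f([R])\le1$ and is a maximum of finitely many functions

$$S\mapsto\sum_{E\subseteq S,\ 1\le|E|\le d}\omega_E,\qquad \omega_E\ge0.$$

**The physical family.** Let $s\ge2$, $M=2^s$ and $h=\lfloor s/2\rfloor$. Take $\ell_i=Q_i$ and $c_i=0$ everywhere. The past has two blocks, each priced $(1,2,\dots,2^{s-1},1)$. For $0\le u<M$, the history $p(u)$ writes the $s$ bits of $u$, least significant first, into each block using these depths:

| | Bit 0 | Bit 1 | Last position |
|---|---|---|---|
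| First block | 3 | 1 | 3 |
| Second block | 1 | 2 | 2 |

For positive *interior prices* $a_2,\dots,a_{R-1}$, the future prices and budget are

$$(M,a_2,\dots,a_{R-1},1),\qquad B=6M+2W+1,\tag{2}$$

where $W$ is the sum of the future prices.

The source's *common family* has $s=R-2$, interior prices $1,2,\dots,2^{s-1}$, and all $p(u)$ for which $u$ has $h$ ones. We have multiplied its prices and budget by $M$, which changes no decision. Let $b_d(\rho)$ be the least message length for all normalized MPH-$d$ rewards on this family. Let $\mathfrak b_d(R,\rho)$ be the supremum of the least length over all legal instances of horizon $R$. Put

$$\Lambda(d)=d\log(1+R/d),\qquad \kappa=1-h_2(5\rho).$$

**Theorem 1 (Complementarity–memory law).** *For $R\ge4$, $1\le d\le R-1$ and $0<\rho<1/10$,*

$$\frac{\kappa}{20}\Lambda(d)\ \le\ b_d(\rho)\ \le\ \mathfrak b_d(R,\rho)\ \le\ \big\lceil(5+3/\rho)\Lambda(d)\big\rceil .$$

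*In particular, both quantities are $\Theta_\rho(d\log(1+R/d))$, uniformly in $d$ and $R$.*

**Why the orders agree.** Both bounds count sums of few prices. The encoder names a sum of fewer than $d/\rho$ rebates and two further indices (Appendix A). A rank-$d$ task can force the first action to compare the hidden state with a sum of $d$ prices (Appendix B). The middle inequality holds by definition.

**The precision cap.** Define $\mathcal B_d(R,P,\rho)$ as $\mathfrak b_d(R,\rho)$, restricted to instances whose liabilities $g_3$ lie on a public affine grid of step $2^{-P}$ in a public interval of width at most one.

**Theorem 2 (Precision–complementarity law).** *In the same ranges, for every integer $P\ge1$,*

$$\kappa\min\{P,\Lambda(d)/20\}\ \le\ \mathcal B_d(R,P,\rho)\ \le\ \min\big\{P+1,\lceil(5+3/\rho)\Lambda(d)\rceil\big\}.$$

## 5 VANISHING REGRET

Small regret has the same effect as large rank, because a task can then spread its reward over many groups and still force the first action.

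**Corollary 3.** *Let $R\ge4$, $1\le d\le R-1$, $0<\rho\le1/20$ and $d^*=\min\{R-1,\lceil d/\rho\rceil\}$. With absolute constants, $b_d(\rho)$ and $\mathfrak b_d(R,\rho)$ are $\Theta(\Lambda(d^*))$, and $\mathcal B_d(R,P,\rho)=\Theta(\min\{P,\Lambda(d^*)\})$.*

Appendix C gives the proof. Theorems 1 and 2 do not depend on it.

## 6 DISCUSSION

**Strength of the statements.** Theorems 1 and 2 keep the source's parameter ranges, randomization and feedback. Theorem 1 uses the source's own family, with one tape for all ranks, and includes the arbitrary-price clause. As in the source, the hard tape for Theorem 2 depends on $R$, $P$ and $d$.

**Scope.** We do not reprove the source's results on efficient encoding, and we have not optimized constants. Its precision example has a better lower constant and also places every price on the grid. Ours places the liabilities on the grid, which is what the theorem requires.

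## 7 CONCLUSION

The two laws follow from one rounding rule and one comparison lemma. Rank one, large rank and limited precision need no separate treatment beyond a choice of prices.

## AI USE STATEMENT

An AI model developed the proofs and wrote this paper. The proofs use no computation and have not been machine-checked.

## REFERENCES

Anonymous. Reward interactions and precision govern resource memory before the task. Submission to ICLR, 2027.

Daniel Bienstock. Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36(3):317–320, 2008.

Tomer Ezra, Michal Feldman, Eric Neyman, Inbal Talgam-Cohen, and S. Matthew Weinberg. Settling the communication complexity of combinatorial auctions with two subadditive buyers. In *FOCS*, pp. 249–272, 2019.

Uriel Feige, Michal Feldman, Nicole Immorlica, Rani Izsak, Brendan Lucier, and Vasilis Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. In *AAAI*, pp. 872–878, 2015.

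Vitaly Feldman and David Xiao. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014. arXiv:1402.6278.

Peter Bro Miltersen, Noam Nisan, Shmuel Safra, and Avi Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49, 1998.

David Pritchard. An LP with integrality gap $1+\epsilon$ for multidimensional knapsack. arXiv:1005.3324v2, 2011.

## A THE UPPER BOUNDS

### A.1 Costs of activation sets

Since $\ell_i\ge Q_i\ge0$, each summand of (1) is nondecreasing in $m_i\ge z_i$. It is therefore at least $\ell_i+c_i\ge0$. Hence spending never falls along a word, so feasible continuations are safe throughout. Also, the all-ones continuation is cheapest, so it is feasible.

For nonempty $S\subseteq[R]$ put

$$D(S)=F_{\max S}+Q(S),\qquad F_j=\sum_{i=1}^{j}(3\ell_i+c_i-Q_i)+\sum_{i=j+1}^{R}(\ell_i+c_i).$$

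A continuation activating exactly $S$ has suffix maximum three through position $\max S$, so $C(pw)\ge g_3+D(S)$. Equality holds for the word $w^S$ with threes on $S$ and ones elsewhere. With the convention $D(\varnothing)=-\infty$, the feasible activation sets are thus those with $D(S)\le B-g_3$. Since $F_j-F_{j-1}=2\ell_j-Q_j\ge0$,

$$D(S\setminus\{i\})\le D(S)-Q_i\qquad(i\in S).\tag{3}$$

### A.2 The code

Let $k=\lceil d/\rho\rceil$, and let $\sigma_t$ be the sum of the $t$ smallest future rebates. The public *thresholds* are the numbers

$$F_j+Q(L)+\sigma_t,\qquad j\in[R],\quad L\subseteq[R],\ |L|<k,\quad 0\le t\le R.\tag{4}$$

The encoder names the largest threshold $\tau\le B-g_3$, or $\tau=-\infty$ if there is none. The actor maximizes $f(T)$ subject to $D(T)\le\tau$ and plays $w^T$, which is feasible.

**Regret.** Let $S$ be an optimal feasible activation set. Nothing is lost if $D(S)\le\tau$. Otherwise $S$ is nonempty, and $\tau\ge F_j$ for $j=\max S$. Put

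$$\Delta=D(S)-\tau>0,\qquad L=\{i\in S:Q_i\ge\Delta\}.$$

By the choice of $\tau$, the interval $(\tau,D(S)]$, of length $\Delta$, contains no threshold.

Suppose $|L|<k$. Start from $F_j+Q(L)$ and add all future rebates smaller than $\Delta$, in increasing order. Every value visited is a threshold. The scan starts at or below $D(S)$. It ends at or above $D(S)$, because it adds every rebate in $S\setminus L$. Its steps are shorter than $\Delta$, so it visits $(\tau,D(S)]$, a contradiction.

Thus $|L|\ge k$. Using weights $\omega$ that attain $f(S)$,

$$\sum_{i\in L}\big[f(S)-f(S\setminus\{i\})\big]\le\sum_{E\subseteq S}|E|\,\omega_E\le d.\tag{5}$$

So deleting some $i\in L$ loses at most $d/k\le\rho$. By (3), $D(S\setminus\{i\})\le\tau$, and the actor does at least as well as this set.

**Length.** Since $k\ge d$ and $1+R/d\ge2$, the number of sets $L$ in (4) is at most

$$\binom{R+k}{k}\le\big(e(1+R/k)\big)^k\le(1+R/d)^{3k}.\tag{6}$$

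There are thus at most $(R+1)^2(1+R/d)^{3k}$ messages. Bernoulli's inequality gives $\log(R+1)\le\Lambda(d)$, and $k/d\le1+1/\rho$. Hence $\lceil(5+3/\rho)\Lambda(d)\rceil$ bits suffice.

Under the precision condition, $P+1$ bits instead specify $g_3$ exactly, and $\tau=B-g_3$ gives zero regret. This proves both upper bounds. □

## B THE LOWER BOUNDS

### B.1 One progression of histories

Take any $s\ge2$ and any positive interior prices in (2). The first block of $p(u)$ costs $3M-u$ whatever follows. The second costs $M+u+1$ at the handoff and $2M$ once a three follows. Therefore

$$C(p(u))=4M+1,\qquad g_3=5M-u.$$

Any first action followed by ones gives total cost at most $5M+W+2M\le B$. So all these histories are reachable within budget, and they share their spending, suffix maxima, last depth and initial guard.

If $R\in S$, the future positions cost $2W+Q(S)$. A continuation with such an activation set is thus feasible exactly when

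$$Q(S)\le M+1+u.\tag{7}$$

For integers $0\le x<2^h$ define

$$u_x=2^hx+(2^h-1-x)=(2^h-1)(x+1).\tag{8}$$

The first expression is the $h$-bit word $x$ followed by its complement. Hence $u_x<M$ has exactly $h$ ones, and the histories $p(u_x)$ even share their depth histogram. Moreover, for integers $y$, we have $2^hy\le u_x$ exactly when $y\le x$.

### B.2 The first action answers a comparison

Call an integer $y\in[0,2^h)$ *testable* if $2^hy=Q(J)$ for some set $J$ of at most $d$ interior positions.

**Lemma B.1.** *Suppose the family contains every $p(u_x)$ and there are $N$ testable integers. Regret $\rho<1/10$ requires $b\ge\kappa\lfloor\log N\rfloor$.*

*Proof.* For each testable $y>0$, fix its set $J$ and consider the normalized MPH-$d$ reward

$$f_y(S)=\tfrac15\mathbf 1\{1\in S\}+\tfrac25\mathbf 1\{R\in S\}+\tfrac25\mathbf 1\{J\subseteq S\}.\tag{9}$$

Apply (7) after $p(u_x)$. The set $J\cup\{R\}$ is always feasible, since $Q(J)<M$. The set $\{1\}\cup J\cup\{R\}$ is contained in a feasible set exactly when $y\le x$. Consequently:

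- If $y\le x$, the optimum is $1$, while $w_1\ne3$ earns at most $4/5$.
- If $y>x$, the optimum is $4/5$, while $w_1=3$ earns at most $3/5$.

These bounds hold for all feasible continuations, so later feedback cannot affect them. Read $w_1=3$ as the answer "yes" to the question "is $y\le x$?". A wrong answer loses at least $1/5$, so it has probability at most $5\rho<1/2$.

Let $n=\lfloor\log N\rfloor$, draw $X$ uniformly from $2^n$ fixed testable integers, and encode $p(u_X)$. Binary search finds $X$ with $n$ questions "is $y\le X$?", where $y>0$ is the least element of the upper half of the remaining candidates. Let $Z$ collect all coins of both parties. Let $\xi_i$ indicate that the actor, run with these coins, answers the $i$th question of this correct search wrongly. That question depends only on $X$, so $\Pr(\xi_i=1)\le5\rho$.

The message and $Z$ determine the actor's answer to every question, because its other initial observations do not depend on $X$. Correcting these answers with $\xi_1,\dots,\xi_n$ in turn reproduces the search and recovers $X$. Subadditivity of entropy gives

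$$n=H(X\mid Z)\le b+\sum_{i=1}^nH(\xi_i)\le b+n\,h_2(5\rho).\qquad\square$$

### B.3 Counting testable integers

For both theorems we choose at most one price from each of $q$ groups of $A-1$ prices, where

$$r=\lfloor(R-2)/2\rfloor,\qquad q=\min\{d,r\},\qquad A=1+\lfloor r/q\rfloor\ge2.$$

Then $q(A-1)\le r$ and $A^2\ge A+1\ge1+r/q$. Since $R\ge4$, we also have $r\ge R/5$ and $q\ge d/5$. The expression $q\log(1+r/q)$ increases in both variables, and $q\log A\ge1$. Hence

$$\lfloor q\log A\rfloor\ \ge\ \tfrac12q\log A\ \ge\ \tfrac14q\log(1+r/q)\ \ge\ \Lambda(d)/20.\tag{10}$$

*Lower bound in Theorem 1.* The common family has $h=r$ and contains every $p(u_x)$. Its interior prices include $2^h,\dots,2^{2h-1}$, so every $h$-bit integer with at most $d$ ones is testable. Setting at most one bit in each of $q$ disjoint groups of $A-1$ bits gives $N\ge A^q$. Apply Lemma B.1 and (10). □

*Lower bound in Theorem 2.* Take $s=2P$, so that $h=P$, and admit just the histories $p(u_x)$. Use the $q(A-1)$ interior prices $2^PjA^t$, for $1\le j<A$ and $0\le t<q$. Give the remaining interior positions price one. Base-$A$ expansion shows that $N\ge\min\{2^P,A^q\}$, so Lemma B.1 and (10) give $b\ge\kappa\min\{P,\Lambda(d)/20\}$.

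By (8), the liabilities form a progression with $2^P$ terms and spacing $2^P-1$. Divide all prices and the budget by $2^P(2^P-1)$. This changes no decision and puts the liabilities on a grid of step $2^{-P}$ and width below one. □

## C UNIFORMITY IN THE REGRET

*Proof of Corollary 3.* Use the code of Appendix A.2. If $k\le R-1$, the first inequality in (6) bounds the number of sets $L$ by $2^{3\Lambda(k)}$. Otherwise their number is at most $2^R\le2^{3\Lambda(R-1)}$. So $\lceil5\Lambda(d^*)\rceil$ bits suffice. The bound $P+1$ is unchanged.

For the lower bounds, let $m\ge1$ be the largest integer with $(2m+3)\rho\le1/4$. Then $7m\ge2m+5>1/(4\rho)$, so $d'=\min\{R-1,md\}$ is at least $d^*/28$. Any nonempty set $J$ of at most $d'$ interior positions is a union of $m$ nonempty sets $J_i$ of size at most $d$, with repetition allowed. Replace (9) by the normalized MPH-$d$ reward

$$\frac{\mathbf 1\{1\in S\}+2\cdot\mathbf 1\{R\in S\}+2\sum_{i=1}^m\mathbf 1\{J_i\subseteq S\}}{2m+3}.$$

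A wrong first action loses at least $1/(2m+3)$, so it has probability at most $1/4$. Appendix B now applies with $d'$ in place of $d$ and $1-h_2(1/4)$ in place of $\kappa$. Finally, $\Lambda(d')\ge\Lambda(d^*/28)\ge\Lambda(d^*)/28$. □
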